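# The Price of Thresholding in Correlation Clustering with Noisy Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

Kuroki, Miyauchi, Bonchi, and Chen cluster objects from noisy similarity queries by learning which similarities exceed 1/2 and then running KwikCluster. This gives approximation ratio 5. We determine how far the ratio can be lowered when only these signs are used. In the fixed confidence setting the limit is exactly 3. No smaller ratio is possible, even with unlimited computation and additive error $o(n)$. If the oracle reports similarities on an unknown monotone scale, this lower bound holds for every algorithm. Conversely, every ratio above 3 can be achieved from the signs in polynomial time, at any fixed confidence level and with no further queries. The best polynomial-time bound previously available was about 11/3, from a reduction whose guarantee cannot approach 3 unless $\mathrm{NP}\subseteq\mathrm{BPP}$. We also show that a ratio strictly below 3 is achievable in expectation.

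## 1 Introduction

Let $V=[n]$, let $E=\binom V2$ with $m=|E|$, and let $s:E\to[0,1]$ be a similarity function. *Correlation clustering* [4] asks for a partition $\mathcal C$ of $V$ minimizing

$$\mathrm{cost}_s(\mathcal C)=\sum_{e\text{ inside a cluster}}(1-s(e))+\sum_{e\text{ between clusters}}s(e).$$

We write $\mathrm{OPT}(s)$ for the minimum. A clustering is *$(\alpha,\epsilon)$-approximate* if it costs at most $\alpha\,\mathrm{OPT}(s)+\epsilon$.

Kuroki et al. [19] study this problem when $s$ is visible only through noisy samples. Their fixed confidence algorithm, KC-FC, has two stages. A threshold bandit routine, TB-HS, decides on which side of 1/2 each similarity lies. KwikCluster [1] then clusters the resulting graph, at cost at most $5\,\mathrm{OPT}(s)+\epsilon$ in expectation over the pivots. Their fixed budget algorithm also acts only on estimated signs.

Using only signs has two benefits. Pairs far from 1/2 are settled after few queries. Moreover, the oracle need not be calibrated: an annotator who exaggerates or understates similarities still conveys the correct signs. We ask what these benefits cost in the approximation ratio.

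There are two apparent sources of loss. Thresholding discards information, and the thresholded instance is APX-hard [8]. The classical analysis compounds them: a $c$-approximation for the thresholded instance is a $(2c+1)$-approximation for $s$ [4, Theorem 23]. The best known value, $c=4/3-10^{-63}$ [3], gives about $11/3$. No $c<24/23$ is achievable unless $\mathrm{NP}\subseteq\mathrm{BPP}$ [7], so this guarantee cannot go below $3+2/23$. We show that the two losses need not compound.

### 1.1 Our contributions

- **Lower bounds (Theorem 1).** No algorithm that uses only signs achieves a ratio below 3 with probability above 1/2, even with additive error $o(n)$. With an uncalibrated oracle, no algorithm of any kind does. For that oracle and $\epsilon<1$, we also show that $\Omega(\sum_e\Delta_e^{-2}\log(1/\delta))$ queries are needed for every profile of gaps $\Delta_e$.

- **A ratio below 3 in expectation (Theorem 2).** Our algorithm Peel uses only signs, runs in polynomial time, and has expected ratio at most $3-2\cdot10^{-4}$.

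- **Tightness (Theorem 3).** Our main result is that, for every fixed $\alpha>3$ and $\delta>0$, the algorithm Split-Peel computes an $\alpha$-approximation from the signs in polynomial time with probability $1-\delta$. Used as the second stage of KC-FC, it lowers the ratio from 5 to $\alpha$ at the same order of sample complexity.

Our polynomials have very large degree, so the algorithms serve to locate the limit and are not meant for practical use. The lower bound also does not cover algorithms that estimate magnitudes from a calibrated oracle. Such algorithms can inherit any offline ratio [19, Proposition 1].

### 1.2 Related work

**Weighted instances.** The ratio 5 of KwikCluster on the thresholded graph is due to Ailon et al. [1]. When the values of $s$ are known, Ostovari and Zarei [20] obtain ratio 3 by pivoting, and Chawla et al. [9] transfer any unweighted ratio to the weighted problem. Both need the magnitudes. Our question is one of *distortion*, the loss caused by optimizing from qualitative information [21, 2].

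**Query lower bounds.** Lower bounds are known for noiseless binary similarities [6, 12, 14] and for recovering a planted clustering from noisy answers [23]. They limit what a given number of queries can achieve. Our bound on the ratio holds for any number of queries.

**Techniques.** We build on the correlated pivot rounding of Cohen-Addad, Lee, and Newman [11], which rests on the conditioning method of [5, 22]. Adding a variance to a triangle analysis is an idea from [7, 13]. The cores in Section 5 descend from the clean clusters of [4] and the atoms of [10], and our labeling routine adapts the sampling argument of [15]. These works bound the total number of disagreements. We need to bound the number of disagreements *not shared with an unknown competitor*, and we cannot evaluate a candidate solution.

## 2 Problem statements

A *sign graph* is a set $G\subseteq E$ of *positive* pairs, and the remaining pairs are *negative*. A similarity function $s$ is *consistent* with $G$ if $s\ge1/2$ on $G$ and $s\le1/2$ elsewhere. Both problems below have parameters $\alpha\ge1$, $\epsilon\ge0$, and $\delta\in(0,1)$.

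**Problem 1 (Clustering from signs).** Given only $G$, output a random clustering such that, for every $s$ consistent with $G$, it is $(\alpha,\epsilon)$-approximate with probability at least $1-\delta$.

**Problem 2 (Uncalibrated oracle).** A query to $e$ returns an independent Bernoulli sample with mean $\varphi(s(e))$. Here $\varphi$ is an unknown increasing bijection of $[0,1]$ with $\varphi(1/2)=1/2$, and all gaps $\Delta_e=|\varphi(s(e))-1/2|$ are positive. For every such $(s,\varphi)$, stop with an $(\alpha,\epsilon)$-approximate clustering with probability at least $1-\delta$.

The oracle of [19] is the *calibrated* case, in which $\varphi$ is known to be the identity.

Let $D(\mathcal C)$ be the set of *disagreements* of $\mathcal C$ with $G$: the positive pairs it separates and the negative pairs it joins. Let $N[v]$ consist of $v$ and its positive neighbors, and let $d_v=|N[v]|$. The following form of the reduction in [4] underlies our algorithms.

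**Lemma 1.** *Let $s$ be consistent with $G$, let $\mathcal C^*$ be optimal for $s$, and let $D^*=D(\mathcal C^*)$. Then $|D^*|\le2\,\mathrm{OPT}(s)$, and every $\mathcal C$ satisfies*
$$\mathrm{cost}_s(\mathcal C)\le \mathrm{OPT}(s)+|D(\mathcal C)\setminus D^*|.$$

*Proof.* A disagreement costs between 1/2 and 1, and an agreement costs at most 1/2. This gives the first claim. It also shows that $\mathcal C$ pays more than $\mathcal C^*$ only on pairs of $D(\mathcal C)\setminus D^*$, and at most 1 more on each. ∎

In particular, a clustering with the fewest disagreements has ratio 3. Finding one is NP-hard.

## 3 Lower bounds

**Theorem 1.** *Let $\delta<1/2$ and $n\ge3$.*

1. *If $\alpha<3$ and $\epsilon<\frac{3-\alpha}{2}\lfloor\frac{n-1}2\rfloor$, then no algorithm solves Problem 1 or Problem 2, whatever its running time and number of queries.*
2. *Let $\alpha\ge1$ and $\epsilon<1$. For any numbers $\Delta_e\in(0,1/2)$, there is an instance with these gaps on which every algorithm solving Problem 2 makes, in expectation, at least*
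$$\frac14\sum_{e\in E}\frac1{\Delta_e^{2}}\,\log\frac1{2.4\,\delta}$$
*queries.*

*Proof sketch.* For the first part, attach one vertex to half of a clique. The oracle cannot reveal whether its positive or its negative pairs carry the real weight, and the wrong choice triples the cost. For the second part, a mean just above 1/2 may hide a similarity near 1, so every sign must be verified. Appendix A gives the complete proof. ∎

**Remark.** KwikCluster itself cannot do better than 5. Let $s=1$ except on a perfect matching, where $s$ is just below 1/2. One cluster costs about $n/4$. Every pivot order cuts off one vertex and costs about $5n/4-2$.

## 4 Guarantee in expectation

Throughout, $\rho=1-10^{-4}$.

**Algorithm.** Peel removes one cluster at a time. Let $W$ be the set of unclustered vertices. Removing $S\subseteq W$ settles the pairs of $W$ that meet $S$. Let $D_W(S)$ be the disagreements among them: the positive pairs with exactly one end in $S$, and the negative pairs inside $S$.

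The competitor is represented by a point $\mu$ of a Sherali–Adams polytope $\mathcal P(W)$ of constant level (Appendix B.1). This polytope contains every clustering of $W$. Let $x_e$ be the probability that $\mu$ disagrees with $G$ on $e$, and define

$$\mathrm{loss}(S)=\sum_{e\in D_W(S)}(1-x_e),\qquad \mathrm{bud}(S)=\sum_{e\subseteq W,\ e\cap S\ne\emptyset}x_e,\qquad F_\mu(S)=\mathrm{loss}(S)-\rho\,\mathrm{bud}(S).$$

> **Algorithm 1: Peel$(W)$.** While $W\neq\emptyset$:
> 1. Let $d=\max_{v\in W}|N[v]\cap W|$.
> 2. Compute a distribution $\nu$ on nonempty sets $S\subseteq W$ of size at most $4d$ such that $\mathbb E_{S\sim\nu}F_\mu(S)\le0$ for all $\mu\in\mathcal P(W)$.
> 3. Draw $S\sim\nu$, output it as a cluster, and remove it from $W$.

**Analysis.**

**Theorem 2.** *Peel$(V)$ can be implemented in polynomial time. Its output $\mathcal C$ satisfies $\mathbb E|D(\mathcal C)\setminus D(\mathcal C^*)|\le\rho\,|D(\mathcal C^*)|$ for every clustering $\mathcal C^*$. Hence, for every $s$ consistent with $G$,*
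$$\mathbb E[\mathrm{cost}_s(\mathcal C)]\le(3-2\cdot10^{-4})\,\mathrm{OPT}(s).$$

*Proof sketch.* By duality and the ellipsoid method, it suffices to find a set with $F_\mu(S)\le0$ for a given $\mu$. We approximately sample the cluster of a pivot under $\mu$, and thin out the negative neighbors that rarely join it. After a variance is added, every triple contributes nonpositively. Triples with exactly one negative pair leave enough slack to mix in a KwikCluster step, which pays for the sampling error and for $\rho<1$. Appendix B gives the complete proof. ∎

**Remark.** From signs alone, no expected ratio below 7/3 is possible. Take three vertices with two positive pairs. Give a uniformly random pair similarity 1/2, and give the other two their 0/1 values. Then $\mathrm{OPT}=1/2$. Every clustering has a disagreement, so its expected cost is at least $1/2+2/3=7/6$.

## 5 Fixed confidence setting

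One normally turns a bound in expectation into a high-probability bound by keeping the best of several runs. Here that is impossible, because $\mathrm{cost}_s$ cannot be evaluated. Indeed, Theorems 1 and 2 show that the two kinds of guarantee have different optimal ratios.

**Algorithm.** Split-Peel separates the vertices by degree. On low degrees the loss of Peel is concentrated. On high degrees a nearly optimal clustering can be computed.

Let $\mathcal C_0$ be the output of the deterministic 4-approximation for minimizing $|D(\mathcal C)|$ [8], and let $M_0=|D(\mathcal C_0)|$. A vertex $v$ of a cluster $T\in\mathcal C_0$ is *good* if $|N[v]\triangle T|\le|T|/50$. If at least $49|T|/50$ vertices of $T$ are good, they form a *core*. Vertices in no core are *loose*. A positive pair is *external* if it is not inside a core. Set $\mathrm{size}(v)=|K|$ for $v$ in a core $K$, and $\mathrm{size}(v)=d_v$ for loose $v$.

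For an integer $J\ge3$, put
$$\gamma=\frac1{32\cdot10^4\,J\lceil\log(1/\delta)\rceil},\qquad \xi=\gamma^2J^{-4J-1}.$$

> **Algorithm 2: Split-Peel.**
> 1. Compute $\mathcal C_0$ and its cores. If $M_0=0$, return $\mathcal C_0$.
> 2. Among the values $\theta=\gamma\sqrt{M_0}\,J^{-2j}$, $j=1,\dots,J$, choose one minimizing the number of external pairs having an end with size in $[\theta,J^2\theta)$.
> 3. Let $V_{\rm hi}=\{v:\mathrm{size}(v)\ge\theta\}$ and $V_{\rm lo}=V\setminus V_{\rm hi}$.
> 4. Cluster $V_{\rm hi}$ by assigning its loose vertices to its cores or to new clusters, using Lemma 8 with accuracy $\xi$.
> 5. Return these clusters together with Peel$(V_{\rm lo})$.

**Analysis.**

**Theorem 3.** *For every clustering $\mathcal C^*$, with probability at least $1-\delta$, the output $\mathcal C$ of Split-Peel satisfies*
$$|D(\mathcal C)\setminus D(\mathcal C^*)|\le(1+O(1/J))\,|D(\mathcal C^*)|,$$
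*where the hidden constant is absolute. For fixed $J$ and $\delta$ the running time is polynomial in $n$. Hence, for every fixed $\alpha>3$ and $\delta>0$, Problem 1 is solvable in polynomial time with $\epsilon=0$.*

*Proof sketch.* The competitor keeps few positive pairs across the split. In $V_{\rm hi}$ only $O_{J,\delta}(\sqrt{M_0})$ vertices are loose, so an additive approximation scheme is accurate enough. In $V_{\rm lo}$ each step of Peel has a small effect, so a martingale bound applies. Appendix C gives the complete proof. ∎

**Corollary 4.** *Fix $\alpha>3$ and $\delta>0$.*

1. *With a calibrated oracle and $\epsilon>0$, an $(\alpha,\epsilon)$-approximate clustering can be found with probability $1-\delta$ from the queries that KC-FC makes at confidence level $\delta/2$.*
2. *Problem 2 can be solved with $\epsilon=0$ using $O\big(\sum_e\Delta_e^{-2}\log\frac{n}{\delta\Delta_e}\big)$ queries in expectation, with an absolute hidden constant.*

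*In both cases the computation after sampling takes time polynomial in $n$.*

**Comparison with the lower bounds.** For uncalibrated oracles, Theorem 1 and Corollary 4 agree on the threshold 3 for the ratio. When $\epsilon<1$, they also agree on the coefficient of $\log(1/\delta)$ in the number of queries, up to an absolute constant.

## 6 Conclusions

In the fixed confidence setting, thresholding at 1/2 costs a factor of exactly 3, and requiring polynomial time adds an arbitrarily small amount. Two questions remain open. The optimal expected ratio from signs lies between $7/3$ and $3-2\cdot10^{-4}$, and we have not determined it. We also do not know whether ratios approaching 3 are achievable deterministically, or in time polynomial in both $n$ and $\log(1/\delta)$.

## Appendix A. Proof of Theorem 1

**Part 1.** Let $k=\lfloor(n-1)/2\rfloor$. Take disjoint sets $A,B$ of size $k$ and another vertex $v$. All similarities inside $K=A\cup B$ are 1. A leftover vertex, if there is one, has similarity 0 to all others. For small $\zeta>0$, define two instances:

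| | pairs between $v$ and $A$ | pairs between $v$ and $B$ |
|---|---|---|
| $s_1$ | $\zeta$ | $1/2+\zeta$ |
| $s_2$ | $1/2-\zeta$ | $1-\zeta$ |

They have the same sign graph. Choose piecewise linear $\varphi_i$ mapping the entries of row $i$ to $1/4$ and $3/4$. The two oracles are then identical. In both problems, the output therefore has the same law under $s_1$ and $s_2$.

Both optima are at most $k(1/2+2\zeta)$: use the clusters $K,\{v\}$ for $s_1$, and $K\cup\{v\}$ for $s_2$. Every clustering falls into one of three cases.

- It keeps $K\cup\{v\}$ together. Then it costs at least $k(3/2-2\zeta)$ under $s_1$.
- It keeps $K$ together and $v$ apart. Then it costs at least $k(3/2-2\zeta)$ under $s_2$.
- It splits $K$. Then, under either instance, it pays at least $2k-1\ge k$ inside $K$ and at least $k(1/2-\zeta)$ at $v$.

For small $\zeta$ we have $k(3/2-2\zeta)>\alpha k(1/2+2\zeta)+\epsilon$. No clustering is then $(\alpha,\epsilon)$-approximate for both instances, so one of the two success probabilities is at most 1/2.

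**Part 2.** Put $p_e=1/2-\Delta_e$, and choose $\zeta\in(0,1/2)$ with $1-\zeta>\alpha m\zeta+\epsilon$. For $\chi\in(0,1/2)$, let $\varphi$ be the piecewise linear map that fixes $0,1/2,1$ and has $\varphi(\zeta)=\max_ep_e$ and $\varphi(1-\zeta)=1/2+\chi$. Set $s(e)=\varphi^{-1}(p_e)\le\zeta$, which does not depend on $\chi$.

We have $\mathrm{OPT}(s)\le m\zeta$, so the partition into singletons is the only $(\alpha,\epsilon)$-approximate clustering. Now raise a single value $s(e)$ to $1-\zeta$. The optimum is still at most $m\zeta$, but the partition into singletons is no longer $(\alpha,\epsilon)$-approximate.

We may assume that the expected number of queries under $s$ is finite. Let $N_e$ count the queries to $e$. The change-of-measure inequality [18, Lemma 1] bounds the binary divergence between the two probabilities of an output event by the expected sum of the divergences of the samples. It gives
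$$\mathbb E[N_e]\,\mathrm{kl}(p_e,1/2+\chi)\ge \mathrm{kl}(1-\delta,\delta)\ge\log\frac1{2.4\delta}.$$
Let $\chi\to0$, use $\mathrm{kl}(p_e,1/2)\le4\Delta_e^2$, and sum over $e$. ∎

## Appendix B. Analysis of Peel

In this appendix, neighborhoods and degrees are taken inside the current set $W$.

### B.1 Basic lemmas

Let $r=4\cdot10^8$. A point $\mu\in\mathcal P(W)$ specifies a distribution on the partitions of every $U\subseteq W$ with $|U|\le r+2$. These distributions must agree under restriction. The polytope $\mathcal P(W)$ has a description of polynomial size.

Let $y_{uv}$ and $y_{uvw}$ be the probabilities that the listed vertices are together. Thus $x_e=1-y_e$ for positive $e$, and $x_e=y_e$ for negative $e$. We allow repeated vertices, treating $uu$ as a positive pair with $y_{uu}=1$. Define

$$q_{uv}=\begin{cases}1&uv\text{ positive},\\ \min\{1,2y_{uv}\}&uv\text{ negative},\end{cases}\qquad \psi_{uv}=\begin{cases}\sqrt6\,\min\{1-y_{uv},3/8\}&uv\text{ positive},\\0&uv\text{ negative}.\end{cases}$$

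Note that $\psi_{uv}\le q_{uv}$. Put
$$P_{uv}=q_{uv}y_{uv},\qquad P_u=\sum_vP_{uv},\qquad x_u=\sum_vx_{uv}.$$

The first lemma is a variance-weighted form of the conditioning lemma of [5, 22].

**Lemma 2.** *Fix $u$, and let $X_v$ indicate that $v$ is together with $u$. There is a set $T$ with $|T|<r$ such that*
$$\mathrm{err}_u:=\sum_{v,w}q_{uv}q_{uw}\,\mathbb E\big|\mathrm{Cov}(X_v,X_w\mid X_T)\big|\le\frac{2P_ux_u}{\sqrt r}.$$

*Proof.* Let $\sigma_v^2=y_{uv}(1-y_{uv})$. Vertices with $\sigma_v=0$ contribute nothing and are ignored. If no vertex remains, we are done. Otherwise let $\pi_v\propto q_{uv}\sigma_v$ be a probability distribution, and let $T_j$ consist of the first $j$ of $r$ independent draws from $\pi$. Put
$$\Phi_j=\sum_w\pi_w\,\mathbb E\,\mathrm{Var}(X_w\mid X_{T_j})/\sigma_w^2.$$
Since $\Phi_0=1$ and $\Phi_r\ge0$, some $j<r$ has $\Phi_j-\Phi_{j+1}\le1/r$.

Conditioning on a Boolean variable $X_v$ lowers the expected variance of $X_w$ by $\mathrm{Cov}(X_v,X_w)^2/\mathrm{Var}(X_v)$, read as 0 when the denominator vanishes. Also $\mathbb E\,\mathrm{Var}(X_v\mid X_T)\le\sigma_v^2$. By Cauchy–Schwarz, some value $T$ of $T_j$ satisfies
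$$\sum_{v,w}\pi_v\pi_w\Big(\frac{\mathbb E|\mathrm{Cov}(X_v,X_w\mid X_T)|}{\sigma_v\sigma_w}\Big)^2\le\frac1r.$$
Each term involves at most $r+2$ vertices, so these calculations take place in genuine distributions. Two more applications of Cauchy–Schwarz give
$$\sqrt r\,\mathrm{err}_u\le\Big(\sum_vq_{uv}\sigma_v\Big)^2\le P_u\sum_vq_{uv}(1-y_{uv})\le2P_ux_u.\qquad∎$$

For a pivot $u$, put $P_{u;vw}=q_{uv}q_{uw}y_{uvw}$ and define

$$\mathrm{ex}_u(v,w)=\begin{cases}(2y_{vw}-1)(P_{uv}+P_{uw})-(3y_{vw}-1)P_{u;vw}&vw\text{ positive},\\ P_{u;vw}-y_{vw}(P_{uv}+P_{uw})&vw\text{ negative},\end{cases}$$
$$\mathrm{var}_u(v,w)=\psi_{uv}\psi_{uw}(y_{uvw}-y_{uv}y_{uw}).$$

Suppose a random set contains $v$, $w$, and both with probabilities $P_{uv}$, $P_{uw}$, and $P_{u;vw}$. Then $\mathrm{ex}_u(v,w)$ is the expected contribution of $vw$ to $\mathrm{loss}-\mathrm{bud}$.

Let $L(u,v,w)$ be the sum of $\mathrm{ex}+\mathrm{var}$ over the three choices of pivot. Call a triple *bad* if exactly one of its pairs is negative. Its vertices are then distinct. If the negative pair is $vw$, put $\beta=y_{uv}+y_{uw}-y_{vw}$.

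**Lemma 3.** *Every bad triple has $L\le-\beta/150$. Every other triple in $W^3$ has $L\le0$.*

*Proof.* Let $t,a,b,c,z$ be the probabilities of the partitions $uvw$, $u|vw$, $v|uw$, $w|uv$, and $u|v|w$. Put $\bar t=1-t$ and
$$A=y_{vw}=t+a,\qquad B=y_{uw}=t+b,\qquad C=y_{uv}=t+c.$$
Write $q_A,q_B,q_C$ for the corresponding values of $q$. We have $y_{uvw}-BC=t(a+z)-bc$. If $q_B=q_C=1$, expansion gives

$$\mathrm{ex}_u(v,w)=\begin{cases}(b+c)(a-b-c)-z(t+b+c)&vw\text{ positive},\\ zt-t^2-a(t+b+c)&vw\text{ negative}.\end{cases}\tag{1}$$

*Three negative pairs.* The var terms vanish. The sum $L$ consists of $q_Bq_Ct-BC(q_B+q_C)$ and its two symmetric counterparts. Since $q_B\le2B$ and $t\le C$, we have $q_Bq_Ct\le2BCq_C$. Symmetrically, $q_Bq_Ct\le2BCq_B$. Averaging gives
$$q_Bq_Ct\le BC(q_B+q_C),\tag{2}$$
so $L\le0$.

*Two negative pairs.* Let $vw$ be the positive pair. The var terms vanish, and
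$$\begin{aligned}L={}&B\,[(2A-1)q_B-A]+C\,[(2A-1)q_C-A]\\&+t(q_B+q_C-3Aq_Bq_C)+[q_Bq_Ct-BC(q_B+q_C)].\end{aligned}$$
All three square brackets are nonpositive, the last by (2). Drop the last one and use $B,C\ge t$ in the first two. This gives
$$L\le-tA\,[2(1-q_B)(1-q_C)+q_Bq_C]\le0.$$

*No negative pair.* Put $Q=a^2+b^2+c^2+z(a+b+c)$. By (1), the ex terms sum to $-2Q-3tz$. The product $\psi_{uv}\psi_{uw}$ is at most 1, and also at most $6(\bar t-b)(\bar t-c)$. Hence the var terms sum to at most
$$3tz+6t\sum_{\rm cyc}a(\bar t-b)(\bar t-c)=3tz+6t\,(\bar tQ+3abc).$$
By AM–GM, $9abc\le(a+b+c)(a^2+b^2+c^2)\le\bar tQ$. Therefore $L\le-2Q+8t\bar tQ\le0$.

*One negative pair.* Let it be $vw$. Put $h=b+c$ and $p=a+z$, so that $h+p=\bar t$. Put also $g=|b-c|$ and $\kappa=\psi_{uv}\psi_{uw}\le27/32$. Since $\beta=t+h-a$, it suffices to prove $L\le-(t+h)/150$.

The sum $L$ is affine in $q_A$, with slope $2A(B+C-1)-t(3B+3C-2)$. Evaluating at $q_A=1$ by (1), we obtain
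$$L=-t^2-g^2-tp-2ap-(a+p)h+\kappa(tp-bc)+(1-q_A)\big[t(2t+h)+2a(p-t)\big].$$

If $A\ge1/2$, then $q_A=1$ and $L\le-t^2-2a^2\le-\frac23A^2\le-\frac16$, which suffices.

Assume now that $A<1/2$. Then $0\le1-q_A\le1-2t$, and $(1-q_A)\,2a(p-t)\le2ap$. Substituting $2t+h=1+t-p$ gives
$$L\le(t-2t^2-2t^3)-pt(2-2t-\kappa)-ph-(g^2+\kappa bc).\tag{3}$$
The first term is at most $f(t):=\frac98t-3t^2$, because the difference equals $2t(t-\frac14)^2$.

Let $\ell=\min\{\bar t/2,3/8\}$ and $\lambda=\frac{21}{16}\ell^2\le1$. The numbers $1-B$ and $1-C$ equal $(\bar t+p\pm g)/2$, so $\kappa\ge6\ell(\ell-g/2)$. Using $bc=(h^2-g^2)/4$ and minimizing over $g$,
$$g^2+\kappa bc\ \ge\ \tfrac34g^2-\tfrac34\ell h^2g+\tfrac32\ell^2h^2\ \ge\ \tfrac32\ell^2h^2-\tfrac3{16}\ell^2h^4\ \ge\ \lambda h^2.$$
Also $ph+\lambda h^2\ge\lambda h\bar t$. Thus (3) yields
$$L\le-\frac h{\bar t}\Big[\lambda\bar t^{\,2}-f(t)\Big]-\frac p{\bar t}\Big[t\bar t\big(\tfrac{37}{32}-2t\big)-f(t)\Big].\tag{4}$$

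The second bracket equals $t(\frac1{32}-\frac5{32}t+2t^2)$, which is at least $t/150$.

For the first bracket put $\tau=t-\frac14$, so that $f(t)=\frac3{32}-\frac38\tau-3\tau^2$. The quantity $\lambda\bar t^{\,2}$ equals $\frac{189}{1024}\bar t^{\,2}$ for $\tau\le0$ and $\frac{21}{64}\bar t^{\,4}$ for $\tau\ge0$. Both functions are convex. At $\tau=0$ both have value $\frac{1701}{16384}$, and their slopes are $-\frac{567}{2048}$ and $-\frac{567}{1024}$. Both slopes are within $\frac15$ of $-\frac38$. Bounding each function below by its tangent gives
$$\lambda\bar t^{\,2}-f(t)\ge\tfrac1{100}-\tfrac15|\tau|+3\tau^2\ge\tfrac1{150}.$$
Now (4) gives $L\le-(h+pt)/(150\,\bar t)=-(t+h)/150$. ∎

### B.2 Finding one cluster

**Lemma 4.** *Given a rational $\mu\in\mathcal P(W)$, one can find in deterministic polynomial time a nonempty set $S$ with $F_\mu(S)\le0$ and $|S|\le4d$, where $d=\max_vd_v$.*

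*Proof.* If some $u$ has $x_u\ge2d_u$, then $F_\mu(\{u\})\le d_u-\rho x_u\le0$. So assume otherwise, which implies $P_u\le d_u+x_u\le3d_u$ for all $u$. Put $Z=\sum_ud_ux_u$, and let $\mathcal B$ be the sum of $\beta$ over unordered bad triples. We consider two kinds of candidates.

*Correlated candidates.* For each pivot $u$, take $T$ from Lemma 2 and sample $X_T$. Then put each $v$ into $S_u$ independently with probability $q_{uv}\Pr[X_v=1\mid X_T]$. The set always contains $u$, and it contains $v$ with probability $P_{uv}$. It contains two distinct vertices $v,w$ with probability
$$P_{u;vw}-q_{uv}q_{uw}\,\mathbb E\,\mathrm{Cov}(X_v,X_w\mid X_T).$$
The coefficient of $P_{u;vw}$ in $\mathrm{ex}_u(v,w)$ has absolute value at most 2. The diagonal terms satisfy $\mathrm{ex}_u(v,v)=2P_{uv}(1-q_{uv})\ge0$. Hence
$$\mathbb E[\mathrm{loss}(S_u)-\mathrm{bud}(S_u)]\le\tfrac12\sum_{v,w}\mathrm{ex}_u(v,w)+\mathrm{err}_u.$$
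By the law of total covariance and $\psi\le q$,
$$\sum_{v,w}\mathrm{var}_u(v,w)\ge\mathrm{Var}\Big(\sum_v\psi_{uv}\,\mathbb E[X_v\mid X_T]\Big)-\mathrm{err}_u\ge-\mathrm{err}_u.$$
Sum over $u$ and apply Lemmas 2 and 3:
$$\sum_u\mathbb E[\mathrm{loss}(S_u)-\mathrm{bud}(S_u)]\le\frac16\sum_{(u,v,w)\in W^3}L(u,v,w)+\frac32\sum_u\mathrm{err}_u\le-\frac{\mathcal B}{150}+\frac{9Z}{\sqrt r}.$$
Since $P_{uv}$ is symmetric, $\sum_u\mathbb E\,\mathrm{bud}(S_u)\le\sum_vx_vP_v\le3Z$. Therefore
$$\sum_u\mathbb E\,F_\mu(S_u)\le-\frac{\mathcal B}{150}+\Big(\frac9{\sqrt r}+3(1-\rho)\Big)Z=-\frac{\mathcal B}{150}+\frac{3Z}{4000}.\tag{5}$$

*KwikCluster candidates.* A pair lies in $D_W(N[u])$ exactly when it forms a bad triple with $u$. Each bad triple satisfies $\sum_e(1-x_e)-\frac12\sum_ex_e=\frac32\beta$, with sums over its three pairs. It follows that
$$\sum_u\big(\mathrm{loss}(N[u])-\tfrac12\mathrm{bud}(N[u])\big)\le\tfrac32\mathcal B.$$
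Moreover, $\sum_u\mathrm{bud}(N[u])=\sum_{\{v,w\}}x_{vw}|N[v]\cup N[w]|\ge Z/2$. Hence
$$\sum_uF_\mu(N[u])\le\tfrac32\mathcal B-\tfrac15Z.\tag{6}$$

Add $1/225$ times (6) to (5). The terms in $\mathcal B$ cancel, and the result is nonpositive because $3/4000<1/1125$. So some $u$ has $F_\mu(N[u])\le0$ or $\mathbb E\,F_\mu(S_u)\le0$. To find a set, test each $N[u]$, and enumerate $u$, $T$, and $X_T$. Fix the remaining independent choices by conditional expectations. This is efficient because $F_\mu$ is quadratic in the indicator vector of $S$.

*Size.* We have $F_\mu(S)=\sum_{v\in S}F_\mu(\{v\})+\sum_{e\subseteq S}k_e$. Here $k_e=\rho x_e-2(1-x_e)\ge-2$ for positive $e$, and $k_e=1-x_e+\rho x_e\ge\rho$ for negative $e$. If $|S|>4d$, then
$$\sum_{e\subseteq S}k_e\ge\tfrac{|S|}2\big(\rho(|S|-1)-3(d-1)\big)\ge0.$$
In that case $F_\mu(S)\le0$ forces $F_\mu(\{v\})\le0$ for some $v\in S$, and we return $\{v\}$. ∎

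### B.3 Proof of Theorem 2

We implement step 2 by the ellipsoid argument used in randomized metarounding [16]. Both $x_e$ and $1-x_e$ are coordinates of $\mu$. So $F_\mu(S)$ is a linear form on the cone generated by $\mathcal P(W)$.

Consider the points of this cone with $F_\mu(S)\ge1$ for all nonempty $S$ of size at most $4d$. After rescaling, Lemma 4 supplies a violated inequality at every nonzero rational point of the cone. At the origin any singleton does. Thus this polyhedron is empty and has a polynomial-time separation oracle.

The ellipsoid method [17] certifies emptiness in polynomial time. It uses a polynomial-size family $\mathcal S$ of sets, whose inequalities are already infeasible on the cone. By homogeneity, $\max_{\mu\in\mathcal P(W)}\min_{S\in\mathcal S}F_\mu(S)\le0$. The minimax theorem gives the required distribution $\nu$ on $\mathcal S$, and a linear program of polynomial size finds it.

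Now fix $\mathcal C^*$ and let $D^*=D(\mathcal C^*)$. In iteration $i$, let $U_i=|D_W(S)\setminus D^*|$, and let $Y_i$ count the pairs of $D^*$ inside $W$ that meet $S$. Set both to zero after termination. The restriction of $\mathcal C^*$ to $W$ is a point of $\mathcal P(W)$, so
$$\mathbb E[U_i\mid\text{past}]\le\rho\,\mathbb E[Y_i\mid\text{past}].\tag{7}$$
Every pair is settled once. Hence $\sum_{i\le n}U_i=|D(\mathcal C)\setminus D^*|$ and $\sum_{i\le n}Y_i=|D^*|$. Summing (7) and applying Lemma 1 proves the theorem. ∎

## Appendix C. Analysis of Split-Peel

Fix $\mathcal C^*$, and put $D^*=D(\mathcal C^*)$ and $M=|D^*|$. Then $M_0\le4M$. The case $M_0=0$ is trivial, so assume $M_0>0$. Write $D^*[W]$ for the pairs of $D^*$ inside $W$. All hidden constants below are absolute.

### C.1 Low degrees

**Lemma 5.** *Suppose $d_v\le\gamma\sqrt M$ for all $v\in W$. With probability at least $1-\delta$, Peel$(W)$ makes at most $|D^*[W]|+M/J$ disagreements inside $W$ that are not in $D^*$.*

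*Proof.* Let $d=\gamma\sqrt M$, and define $U_i,Y_i$ as in Appendix B.3. Each chosen set has at most $4d$ vertices, so $U_i\le4d^2+8d^2$.

A cluster of $\mathcal C^*$ with $k$ vertices in $W$ contains at least $k(k-d)/2$ negative pairs. Hence $k\le d+\sqrt{2M}$. Each vertex therefore lies in at most $2d+\sqrt{2M}\le4\sqrt M$ pairs of $D^*[W]$, and so $Y_i\le16d\sqrt M$. Thus $U_i,Y_i\in[0,R]$ with $R=16\gamma M$.

Let $\lambda=(1-\rho)/(2R)$. Use the bound $e^x\le1+x+x^2$ for $x\le1$, the bound $(U_i-Y_i)^2\le R(U_i+Y_i)$, and (7). They give
$$\mathbb E[e^{\lambda(U_i-Y_i)}\mid\text{past}]\le1+\lambda\big(2\lambda R-(1-\rho)\big)\,\mathbb E[Y_i\mid\text{past}]=1.$$
By Markov's inequality,
$$\Pr\Big[\sum_i(U_i-Y_i)>\frac MJ\Big]\le\exp\Big(-\frac{1-\rho}{32\gamma J}\Big)\le\delta.$$
Finally, $\sum_iY_i=|D^*[W]|$. ∎

### C.2 High degrees

**Lemma 6.** *Every vertex $v$ of a core $K$ has $|N[v]\triangle K|\le|K|/20$. Moreover, $\sum_{v\text{ loose}}d_v=O(M_0)$, and there are $O(M_0)$ external pairs.*

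*Proof.* If $K$ is the core of $T$, then $|N[v]\triangle K|\le2|T|/50\le2|K|/49$.

Let $T_v$ be the cluster of $v$ in $\mathcal C_0$, and let $e_v=|N[v]\triangle T_v|$. Then $\sum_ve_v=2M_0$. A vertex that is not good has $|T_v|<50e_v$. In every cluster, at least a $1/50$ fraction of the loose vertices are not good. Hence $\sum_{v\text{ loose}}|T_v|\le5000M_0$. The second claim follows from $d_v\le|T_v|+e_v$.

An external pair either has a loose end or joins two cores. In the latter case it belongs to $D(\mathcal C_0)$. This proves the third claim. ∎

All vertices of a core have the same value of $\mathrm{size}$, so each core lies entirely in $V_{\rm hi}$ or entirely in $V_{\rm lo}$.

**Lemma 7.** *In a clustering of $V_{\rm hi}$ with the fewest disagreements, each core in $V_{\rm hi}$ lies in one cluster, and no two cores share a cluster.*

*Proof.* Let $K$ be a core with $k$ vertices. The bound $|N[v]\triangle K|\le k/20$ persists in the induced graph. Let $S$ be a cluster maximizing $|S\cap K|$.

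Suppose $|S\cap K|\le3k/4$. Let $a$ count the negative pairs inside $K$, and let $b$ count the positive pairs leaving $K$. Then $2a+b\le k^2/20$. At least $k^2/8$ pairs inside $K$ are separated, so the pairs meeting $K$ include at least $k^2/8-a$ disagreements. Making $K$ a cluster of its own lowers this number to $a+b$ and affects no other pair. This contradicts optimality, so $|S\cap K|>3k/4$.

At least half of the pairs between $S\cap K$ and $S\setminus K$ are positive, since otherwise splitting $S$ would be an improvement. Hence $|S\setminus K|\le k/10$.

A vertex of $K\setminus S$ would lie in at least $3k/4-k/20$ disagreements. After moving to $S$, it would lie in at most $k/20+k/4+k/10$, which is fewer. Hence $K\subseteq S$. Finally, $K$ is a strict majority of $S$, so two cores cannot share a cluster. ∎

**Lemma 8.** *Consider $N$ items, a label set $\Lambda$, scores $g(v,\ell)$, and symmetric signs $\sigma_{uv}\in\{\pm1\}$. The value of a labeling $f$ is*
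$$\sum_vg(v,f(v))+\sum_{u<v}\sigma_{uv}\mathbf 1[f(u)=f(v)].$$
*If $1/\xi$ is an integer, a labeling within $4\xi N^2$ of the maximum can be found deterministically with $(N|\Lambda|)^{O(1/\xi^3)}$ arithmetic operations.*

*Proof.* If $N<1/\xi$, try all labelings. Otherwise split the items into $1/\xi$ blocks of size at most $2\xi N$, and set $\sigma_{vv}=0$. A *hint* for a block is a sequence of $\xi^{-2}$ item–label pairs $(u_j,\ell_j)$. Given the hint, each item $v$ of the block takes a label $\ell$ maximizing
$$g(v,\ell)+\xi^2N\sum_j\sigma_{u_jv}\mathbf 1[\ell_j=\ell].\tag{8}$$
The algorithm tries all combinations of hints and returns the best labeling found.

For the analysis, start from an optimal labeling and relabel the blocks in turn. Let $f$ be the current labeling and $I$ the next block. Draw the $u_j$ uniformly and independently, and put $\ell_j=f(u_j)$.

As a vector indexed by $\ell$, the second term of (8) is an average of $\xi^{-2}$ independent vectors of Euclidean norm at most $N$. Its mean has entries $\sum_u\sigma_{uv}\mathbf 1[f(u)=\ell]$. Its expected Euclidean error, and hence its expected largest coordinate error, is at most $\xi N$. Fix a hint for which these largest errors sum to at most $\xi N|I|$ over $v\in I$.

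Relabeling one item alone loses at most twice its error. Relabeling all of $I$ at once differs from the sum of the individual changes by at most 2 for each pair inside $I$. So the block loses at most $2\xi N|I|+|I|^2\le4\xi N|I|$. Summing over the blocks proves the lemma. ∎

### C.3 Proof of Theorem 3

We count the pairs of $D(\mathcal C)\setminus D^*$ in three groups.

*Inside $V_{\rm hi}$.* By Lemma 6, the number of loose vertices in $V_{\rm hi}$ is
$$N=O(M_0/\theta)=O(J^{2J}\sqrt{M_0}/\gamma).$$
Step 4 applies Lemma 8 to these vertices, with one label for each core in $V_{\rm hi}$ and $N$ new labels. It uses $\sigma=1$ on positive pairs and $\sigma=-1$ on negative pairs. The score of $v$ is $\sum_{u\in K}\sigma_{uv}$ for the label of a core $K$, and zero for a new label.

The number of disagreements inside $V_{\rm hi}$ is then a constant minus the value of the labeling. By Lemma 7, some labeling represents an optimal clustering of $V_{\rm hi}$. The output therefore has at most
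$$|D^*[V_{\rm hi}]|+4\xi N^2=|D^*[V_{\rm hi}]|+O(M/J)$$
disagreements inside $V_{\rm hi}$.

*Inside $V_{\rm lo}$.* Lemma 6 gives $\mathrm{size}(v)/2\le d_v\le2\,\mathrm{size}(v)$ for every $v$. On $V_{\rm lo}$ we thus have $d_v\le2\theta\le2\gamma\sqrt{M_0}/J^2\le\gamma\sqrt M$. By Lemma 5, with probability at least $1-\delta$ this group has at most $|D^*[V_{\rm lo}]|+M/J$ pairs.

*Across the split.* This group consists of the positive pairs $uv$, with $u\in V_{\rm lo}$ and $v\in V_{\rm hi}$, that $\mathcal C^*$ keeps together. All of them are external.

The $J$ intervals in step 2 are disjoint, so each external pair is counted for at most two of them. By Lemma 6 and the choice of $\theta$, only $O(M/J)$ pairs of the group have $\mathrm{size}(v)<J^2\theta$.

The remaining pairs have $d_u\le2\theta$ and $d_v\ge J^2\theta/2$. Let $k$ be the size of their cluster in $\mathcal C^*$.

- If $k\ge J\theta$, charge the pair to $u$. This vertex receives at most $2\theta$ charges and lies in at least $k-d_u\ge(J-2)\theta$ pairs of $D^*$.
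- If $k<J\theta$, charge the pair to $v$. This vertex receives at most $J\theta$ charges and lies in at least $d_v-k\ge J(J-2)\theta/2$ pairs of $D^*$.

Each vertex receives at most $2/(J-2)$ charges per incident pair of $D^*$. So there are at most $4M/(J-2)=O(M/J)$ remaining pairs.

Since $|D^*[V_{\rm hi}]|+|D^*[V_{\rm lo}]|\le M$, the three groups total at most $(1+O(1/J))M$. By Lemma 1 the ratio is $3+O(1/J)$, which is at most $\alpha$ for large enough $J$. The accuracy $\xi$ depends only on $J$ and $\delta$, so all steps take polynomial time. ∎

### C.4 Proof of Corollary 4

**Part 1.** We may assume $\alpha\le5$. We may also assume $\epsilon<m$, since otherwise every clustering qualifies. KC-FC calls TB-HS with tolerance $\epsilon'=\epsilon/(12m)$. With probability at least $1-\delta/2$, this returns a set $G$ with $s\ge1/2-\epsilon'$ on $G$ and $s\le1/2+\epsilon'$ elsewhere [19, Lemma 3].

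Given such a $G$, fix a function $\tilde s$ consistent with $G$ and with $\|s-\tilde s\|_\infty\le\epsilon'$. Run Split-Peel with confidence level $\delta/2$. With probability at least $1-\delta/2$,
$$\mathrm{cost}_s(\mathcal C)\le\alpha\,\mathrm{OPT}(\tilde s)+m\epsilon'\le\alpha\,\mathrm{OPT}(s)+(\alpha+1)m\epsilon'\le\alpha\,\mathrm{OPT}(s)+\epsilon.$$

**Part 2.** Sample each pair until, after $k$ samples, its empirical mean is farther than $\sqrt{\log(8mk^2/\delta)/(2k)}$ from 1/2. By Hoeffding's inequality and a union bound, all resulting signs are correct with probability at least $1-\delta/2$.

The radius is at most $\Delta_e/2$ for all $k\ge k_e$, where $k_e=O(\Delta_e^{-2}\log\frac n{\delta\Delta_e})$. For such $k$, the probability of not having stopped is at most $e^{-k\Delta_e^2/2}$. The expected number of queries to $e$ is therefore at most $k_e+O(\Delta_e^{-2})$. Applying Split-Peel to the resulting sign graph, with confidence level $\delta/2$, completes the proof. ∎
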